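\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbQ}{\mathbb Q}
\newcommand{\bbE}{\mathbb E}
\newcommand{\sA}{\mathcal A}
\newcommand{\sD}{\mathcal D}
\newcommand{\sG}{\mathcal G}
\newcommand{\To}{\Rightarrow}

\begin{document}
\title{Conditioned Functional Limits for Renewal Processes:\\
A Necessary and Sufficient Condition\\ under Regularly Varying Norming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a renewal process given that it has $n$ events in a fixed interval, as $n\to\infty$. The only standing assumption on the inter-arrival distribution $F$ is that it charges $(0,y]$ for every $y>0$. For any norming sequence that is regularly varying with index in $(0,1)$, we give a necessary and sufficient condition for the count at one interior time to have a nondegenerate limit law. When the condition holds, the whole process converges to a multiple of the Brownian bridge. For the norming $\sqrt n$, the condition is that $F$ be regularly varying at zero with an index $\alpha\in(0,\infty)$, and the multiple is $\alpha^{-1/2}$. This corrects and extends a theorem of Honnappa, Jain and Ward, whose conclusion holds exactly when $\alpha=1$. We also prove that the linear fluid limit always holds in probability. When $y\log F(y)\to0$ at zero, we determine exactly when it holds almost surely for independent rows. The proofs use exponential tilting and exchangeability, and need no local limit theorem. As an application we approximate the workload of a single server queue.
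\end{abstract}

\noindent\emph{Keywords:} conditioned renewal process; Brownian bridge; regular variation; variance function; transitory queues.

\noindent\emph{Mathematics Subject Classification:} Primary 60F17, 60K05; Secondary 60K25, 60F10.

\section{Introduction}
This paper determines when a renewal process, conditioned on the event $\sA_n$ that it has $n$ points in $[0,1]$, obeys a functional central limit theorem (FCLT) under a regularly varying norming of index in $(0,1)$. Write $A$ for the counting process and $F$ for the inter-arrival distribution. In the Poisson case the conditioned points are uniform order statistics, so $(A(t)-nt)/\sqrt n$ converges to a standard Brownian bridge $W^0$. Honnappa, Jain and Ward \cite[Theorem 4.1]{HJW} state the same FCLT, together with a functional strong law (FSLLN), for general $F$ with a density and a finite mean.

Neither statement is true in that generality. Erlang inter-arrival times give a different variance (Section~\ref{sec:erlang}), and the strong law fails for sufficiently lacunary densities. Conditioning forces the inter-arrival times to be small, so the limit depends on the shape of $F$ near the origin. Our standing assumption is
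\begin{equation}\label{eq:standing}
F(y)>F(0)\qquad\text{for all }y>0 .
\end{equation}
If $F(0)=0$, this is needed merely for $\sA_n$ to have positive probability for large $n$. We require no density, moment or smoothness condition, and we allow an atom at zero.

The main result is Theorem~\ref{thm:fclt}. Let $V(x)$ be the variance of the exponential tilt of $F$ that has mean $x$, and let $(b_n)$ be regularly varying with index $\gamma\in(0,1)$. For a fixed $t\in(0,1)$, the variable $A(t)/b_n$ has a nondegenerate limit law after some centering if and only if
\[
n^3V(1/n)/b_n^2\to c^2\quad\text{for some }c\in(0,\infty).
\]
In that case the process $(A(t)-nt)/b_n$ converges to $cW^0$. Corollary~\ref{cor:rv} makes this explicit. The norming $\sqrt n$ works exactly when $F$ is regularly varying at zero with a positive index. An exponent $\gamma>1/2$ requires an atom at zero, and every exponent in $(0,1/2)$ is attained by a positive stable law. Normings of index $0$ or $1$, and normings that are not regularly varying, are not treated.

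Theorem~\ref{thm:fluid} concerns the fluid limit. It holds in probability under \eqref{eq:standing} alone. If $y\log F(y)\to0$, then it holds almost surely on the product space of \cite{HJW} if and only if $y\log\int_{[0,y]}u\,F(du)\to0$ as $y\downarrow0$.

The difficulty is that the tilted laws of an arbitrary $F$ need not satisfy a local limit theorem. We avoid local limits by tilting so that the horizon is a \emph{median} of the $n$th arrival epoch, which gives an elementary lower bound on $\bbP(\sA_n)$. For necessity we show that a limit law at one time first restricts the growth of the tilting parameter, and then forces $V$ to be regular. Section~\ref{sec:queue} applies the FCLT to a queue with a fixed number of jobs.

\paragraph{Existing Literature}
The closest work is \cite{HJW}, whose conditioned renewal model also appears in \cite{HJW14}. We take from it the model, the product space, and the idea of applying the FCLT for exchangeable variables \cite[Theorem 24.2]{Bi}. We use none of its results. That the order statistics property singles out the Poisson process among renewal processes is shown in \cite{Lib}; see also \cite{Fe}.

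Invariance principles for walks conditioned on a typical endpoint go back to Liggett \cite{Lig}. For lattice walks, recent work gives rates \cite{DJ} and triangular array versions \cite{Xu}. Kortchemski and Marzouk \cite{KM} use tilting and local limit theorems to obtain bridge limits for integer-valued walks with atypical endpoints. Their conditions are sufficient ones, and a factor $1/\alpha$ like ours appears in their large endpoint regime. Jain and Pruitt \cite{JP} estimate lower tails of general nondecreasing random walks, with exact asymptotics under stochastic compactness. Links between variance functions, limits of exponential families and regular variation are developed in \cite{JMT,JM,BKR}. The Tauberian calculations in Corollary~\ref{cor:rv} are of that known kind. The contribution here is the equivalence with the conditioned limit theorem.

\section{Notation}
Under $\bbP$, the inter-arrival times, or \emph{gaps}, $\xi_1,\xi_2,\dots$ are i.i.d.\ with distribution $F$ on $[0,\infty)$ satisfying \eqref{eq:standing}. Put
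\[
S_k=\xi_1+\dots+\xi_k,\qquad A(t)=\max\{k\ge0:S_k\le t\},\qquad \sA_n=\{A(1)=n\},
\]
and $\bbP_n=\bbP(\,\cdot\mid\sA_n)$. Lemma~\ref{lem:gaps} shows that $\bbP_n$ is defined for all large $n$, and only such $n$ are considered. A horizon $T$ reduces to the horizon $1$ on dividing the gaps by $T$, which replaces $V(x)$ by $V(Tx)/T^2$. Under the product measure $\bar\bbP=\bigotimes_n\bbP_n$, the counting process of the $n$th row is $A_n$.

The symbols $\To$, $O_P$ and $o_P$ refer to $\bbP_n$. The space $\sD=D[0,1]$ carries the Skorokhod topology, and $\iota(t)=t$. Suppressing the index $n$, we write
\[
R=1-S_n,\qquad \bar\xi=S_n/n,\qquad D=\sum_{i=1}^n(\xi_i-\bar\xi)^2,\qquad \Delta=\max(\xi_1,\dots,\xi_n,R).
\]
We also set
\[
G(y)=\bbE[\xi_1;\,\xi_1\le y],\qquad M(y)=G(y)/F(y)=\bbE[\xi_1\mid\xi_1\le y].
\]
The function $M$ is positive and nondecreasing on $(0,\infty)$. The letter $C$ denotes a constant that may change from line to line.

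A positive function $g$ is regularly varying at zero with index $p$ if $g(\lambda x)/g(x)\to\lambda^p$ as $x\downarrow0$, for all $\lambda>0$. We use the standard theory in \cite[Sections 1.5--1.7]{BGT}: local uniformity, inversion, Karamata's integration and Tauberian theorems, and the monotone density theorem.

\section{The Conditioned Erlang Model}\label{sec:erlang}
We begin with a case that reduces directly to the Poisson process.

\begin{proposition}\label{prop:erlang}
If $F$ is Erlang with $k$ phases, then $(A-n\iota)/\sqrt n\To k^{-1/2}W^0$ in $\sD$.
\end{proposition}
\begin{proof}
Write $A=\lfloor N/k\rfloor$ for a Poisson process $N$. Then $\sA_n$ is the union of the events $\{N(1)=kn+j\}$ for $0\le j<k$. Given any one of them, the points of $N$ in $[0,1]$ are uniform order statistics, and Donsker's theorem for empirical processes gives $(N-kn\iota)/\sqrt{kn}\To W^0$. The claim follows because $|A-N/k|\le1$.
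\end{proof}

For $k\ge2$ this contradicts \cite[Theorem 4.1(ii)]{HJW}. The argument there rests on Proposition 4.2(iii) of that paper, which asserts that $n^{-1}\sum_{i\le n}(\xi_i-\bbE_{\bbP_n}\xi_i)^2\To1$. This quantity is in fact $O(1/n)$, since the gaps sum to at most one. Finding the true size of $D$ is the main task of the next section.

\section{Conditioned Renewal Model}
The event $\sA_n$ is symmetric in $\xi_1,\dots,\xi_n$, so these variables are exchangeable under $\bbP_n$. Let $\sG$ be the $\sigma$-algebra generated by their unordered values. Given $\sG$, they are in uniformly random order. We use two classical results.
\begin{itemize}
\item[(H)] \cite[Theorem 4]{Ho}. For a sample from a finite population, the expectation of a continuous convex function of the sample sum is no larger without replacement than with replacement.
\item[(B)] \cite[Theorem 24.2]{Bi}. Suppose that $\zeta_{n,1},\dots,\zeta_{n,n}$ are exchangeable, and that $\sum_i\zeta_{n,i}\to0$, $\sum_i\zeta_{n,i}^2\to1$ and $\max_i|\zeta_{n,i}|\to0$ in probability. Then $\sum_{i\le n\,\cdot}\zeta_{n,i}\To W^0$ in $\sD$.
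\end{itemize}

\subsection{A Tilted Sample Space}
For $\theta>0$ let $\phi(\theta)=\bbE e^{-\theta\xi_1}$. Under $\bbQ_\theta$, with expectation $\bbE_\theta$, let the gaps be i.i.d.\ with law $e^{-\theta y}F(dy)/\phi(\theta)$. Their mean and variance are
\[
m(\theta)=-\phi'(\theta)/\phi(\theta),\qquad v(\theta)=-m'(\theta)>0 .
\]
Since $F$ charges every neighborhood of zero, $m(\theta)\downarrow0$ as $\theta\to\infty$. Let $\vartheta$ be the inverse of $m$. For $0<x<\bbE\xi_1$ define
\[
V(x)=v(\vartheta(x)),\qquad r(x)=x+V(x)/x .
\]
The number $r(m(\theta))=\bbE_\theta\xi_1^2/\bbE_\theta\xi_1$ is the tilted mean of the measure $yF(dy)$, which also charges every neighborhood of zero. Therefore
\begin{equation}\label{eq:r}
\vartheta'=-1/V,\qquad r\text{ is nondecreasing},\qquad r(0+)=0 .
\end{equation}
The inequalities $r(1/(k+1))\le r(x)\le r(1/k)$ give
\begin{equation}\label{eq:interp}
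V\big(\tfrac1{k+1}\big)-k^{-3}\le V(x)\le V\big(\tfrac1k\big)+k^{-3}\qquad\text{for }\tfrac1{k+1}\le x\le\tfrac1k .
\end{equation}
For $y>0$ we also have
\begin{equation}\label{eq:mlow}
m(\theta)\phi(\theta)\ge e^{-\theta y}G(y),\qquad m(\theta)\ge\bbE_\theta[\xi_1\mid\xi_1\le y]\ge e^{-\theta y}M(y).
\end{equation}

Fix $\delta_0>0$ with $F(\delta_0)<1$, and put $C_0=1/(1-F(\delta_0))$. Requiring $\xi_{n+1}>\delta_0$ shows that
\begin{equation}\label{eq:last}
\bbP(0\le R\le\delta_0)\le C_0\,\bbP(\sA_n).
\end{equation}
On $\sigma(\xi_1,\dots,\xi_n)$, the density $d\bbP/d\bbQ_\theta$ is a constant multiple of $e^{-\theta R}$. Suppose that $\delta\le\delta_0$ and $\bbQ_\theta(0\le R\le\delta)>0$. Then $\bbP(\sA_n)>0$, and every $B\in\sigma(\xi_1,\dots,\xi_n)$ satisfies
\begin{equation}\label{eq:com}
\bbP_n(B)\le\frac{\bbP(B,\,R\ge0)}{\bbP(\sA_n)}\le\frac{C_0\,e^{\theta\delta}}{\bbQ_\theta(0\le R\le\delta)}\;\bbE_\theta\big[e^{-\theta R};\,B,\,R\ge0\big].
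\end{equation}
The following choice of $\theta$ controls the denominator.

\begin{lemma}[Median Tilt]\label{lem:median}
For large $n$ there is $\tau_n>1$ with $\bbQ_{\tau_n}(S_n\le1)=1/2$. Put $x_n=m(\tau_n)$. Then

\noindent(i) $|nx_n-1|\le\sqrt{nV(x_n)}\to0$ and $\tau_n\to\infty$;

\noindent(ii) if $n\,\bbQ_{\tau_n}(|\xi_1-\xi_2|>\delta)\le1/8$, then $\bbQ_{\tau_n}(0\le R\le\delta)\ge1/(8n)$.
\end{lemma}
\begin{proof}
The function $\theta\mapsto\bbQ_\theta(S_n\le1)$ is continuous and tends to $1$ at infinity. For large $n$ it is below $1/2$ at $\theta=1$. So $\tau_n$ exists.

$(i)$ A median lies within one standard deviation of the mean. Thus
\[
(nx_n-1)^2\le nV(x_n)\le nx_n\,r(x_n).
\]
Since $r(x_n)\le r(m(1))$, the sequence $nx_n$ is bounded. Hence $x_n\to0$, $\tau_n\to\infty$ and $r(x_n)\to0$.

$(ii)$ Put $Z_j=S_{n+j}-S_j$ for $0\le j\le n$. Each $Z_j$ has the law of $S_n$, and $Z_0$ and $Z_n$ are independent. With probability at least $1/4-1/8$, we have $Z_0\le1<Z_n$ and every increment $Z_j-Z_{j-1}=\xi_{n+j}-\xi_j$ is at most $\delta$. On this event one of $Z_0,\dots,Z_{n-1}$ lies in $[1-\delta,1]$. A union bound finishes the proof.
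\end{proof}

\subsection{Asymptotics of Conditioned Renewal Processes}
We first state four auxiliary results, whose proofs come after those of the theorems. The first controls the long and the short gaps.

\begin{lemma}\label{lem:gaps}
For large $n$ we have $\bbP(\sA_n)>0$, and the following hold.

\noindent(i) There are $\epsilon_n\to0$ with $\bbP_n(\Delta>\epsilon_n)=O(n^{-2})$. If $y\log G(y)\to0$ as $y\downarrow0$, one can take $\epsilon_n=o(1/\log n)$.

\noindent(ii) $\bbE_{\bbP_n}\sum_{i\le n}\xi_i\mathbf 1_{\{\xi_i\le y\}}\le CnM(y)$ for all $y>0$, with $C$ independent of $n$ and $y$.
\end{lemma}

The next result identifies $D$ when $V$ has a local upper bound and the tilt is not too large. Let $J_n=[1/(2n),2/n]$.

\begin{proposition}[Concentration]\label{prop:conc}
Let $n\to\infty$ along a subsequence. Suppose that $\max_{J_n}V\le w_n\le n^{-1-\epsilon}$ for some $\epsilon>0$, and put $h_n=1/n+nw_n$.

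\noindent(i) If $\tau_nh_n^2\log n\to0$, then $D\ge nV(1/n)-o_P(nw_n)$.

\noindent(ii) If $\tau_nh_n\sqrt{nw_n}\,\log n\to0$, then
\[
D=nV(1/n)+o_P(nw_n),\qquad R+\max_{i\le n}|\xi_i-\bar\xi|=o_P(\sqrt{nw_n}).
\]
\end{proposition}

Very large tilts need a separate estimate. It shows that they make the gaps nearly equal along a suitable subsequence.

\begin{proposition}[Rigidity]\label{prop:rigid}
Suppose that $\theta_j\to\infty$ and $m(\theta_j/8)=O(m(\theta_j))$. Then there are integers $n_j\asymp1/m(\theta_j)$ such that, along $n=n_j$,
\[
R^2+D=O_P\big(n^{-2}+\theta_j^{-1}\log n\big).
\]
\end{proposition}

The last lemma passes between gaps and counts, in both directions.

\begin{lemma}\label{lem:invert}
Let $b_n\to\infty$ with $s_n:=b_n/n\to0$, and let $t\in(0,1)$. The following hold along any subsequence.

\noindent(i) Suppose that $R+\max_{i\le n}|\xi_i-\bar\xi|=o_P(s_n)$ and $D/s_n^2\To c^2$ for a constant $c\ge0$. Then $(A(t)-nt)/b_n\To cW^0(t)$. If $c>0$, then $(A-n\iota)/b_n\To cW^0$ in $\sD$.

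\noindent(ii) If $(A(t)-a_n)/b_n$ is tight for some constants $a_n$, then $D=O_P(s_n^2)$.
\end{lemma}

We are ready for the fluid limit and for the main theorem.

\begin{theorem}[Fluid Limit]\label{thm:fluid}
Assume \eqref{eq:standing}, and let $E_n=\sup_{0\le t\le1}|A_n(t)/n-t|$.

\noindent(i) $E_n\to0$ in probability.

\noindent(ii) If $y\log G(y)\to0$ as $y\downarrow0$, then $E_n\to0$ $\bar\bbP$-a.s.

\noindent(iii) If $y\log M(y)\not\to0$ as $y\downarrow0$, then $\limsup_nE_n>0$ $\bar\bbP$-a.s.

\noindent In particular, when $y\log F(y)\to0$, the FSLLN holds if and only if $y\log G(y)\to0$.
\end{theorem}

For an example of (iii), let $u_1=1/4$ and $u_{j+1}=e^{-1/u_j}$. Take any density carried by the intervals $[u_j,2u_j]$ that gives mass to each of them. Then $M(u_j)\le2e^{-1/u_j}$, so the FSLLN fails.

\begin{theorem}[FCLT]\label{thm:fclt}
Assume \eqref{eq:standing}, and let $(b_n)$ be regularly varying with index $\gamma\in(0,1)$. The following are equivalent.

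\noindent(a) For some $t\in(0,1)$ and some constants $a_n$, the variables $(A(t)-a_n)/b_n$ converge weakly under $\bbP_n$ to a nondegenerate law.

\noindent(b) $n^3V(1/n)/b_n^2\to c^2$ for some $c\in(0,\infty)$.

\noindent(c) $(A-n\iota)/b_n\To cW^0$ in $\sD$ for some $c\in(0,\infty)$.

\noindent The constants in (b) and (c) coincide.
\end{theorem}

\begin{corollary}\label{cor:rv}
Assume \eqref{eq:standing}.

\noindent(i) For $b_n=\sqrt n$, statements (a)--(c) hold if and only if $F$ is regularly varying at zero with some index $\alpha\in(0,\infty)$. In that case $c=\alpha^{-1/2}$.

\noindent(ii) Let $\gamma\in(1/2,1)$. Statements (a)--(c) hold for some $(b_n)$ of index $\gamma$ if and only if $F(0)>0$ and $F-F(0)$ is regularly varying at zero with index $\beta=(2\gamma-1)/(2-2\gamma)$.

\noindent(iii) If $\phi(\theta)=\exp\{\mu^a-(\mu+\theta)^a\}$ with $\mu\ge0$ and $a\in(0,1/2)$, then (a)--(c) hold with $b_n=n^{(1-2a)/(2-2a)}$ and $c^2=(1-a)a^{-1/(1-a)}$.
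\end{corollary}

In case (i) the bound $G(y)\ge\frac y2(F(y)-F(y/2))$ shows that the FSLLN also holds. So the two conclusions of \cite[Theorem 4.1]{HJW}, with $T=1$, are both true if and only if $F$ is regularly varying at zero with index one. A density with a finite positive limit at $0+$ is sufficient.

\begin{proof}[Proof of Theorem~\ref{thm:fluid}]
$(i),(ii)$ On $\{\Delta\le\epsilon_n\}$ we have $|\xi_i-\bar\xi|\le\epsilon_n$ and $D\le\sum_{i\le n}\xi_i^2\le\epsilon_n$. By (H), Bernstein's inequality applies conditionally on $\sG$. For $0<\eta\le1$ and $k\le n$ it gives
\[
\bbP_n\big(|S_k-k\bar\xi|>\eta,\ \Delta\le\epsilon_n\big)\le2e^{-\eta^2/(3\epsilon_n)} .
\]
Also $|k\bar\xi-k/n|\le R\le\Delta$. By Lemma~\ref{lem:gaps}(i), $S_{\lfloor nu\rfloor}\to u$ and $\Delta\to0$ in probability for each $u\in[0,1]$. Under the hypothesis of (ii) the error probabilities are summable, so both limits hold almost surely. Monotonicity in $u$ makes the convergence uniform. Finally,
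\begin{equation}\label{eq:inv}
0\le t-S_{A(t)}\le\Delta\qquad\text{on }\sA_n,\text{ for }0\le t\le1 .
\end{equation}
Hence $|A(t)/n-t|\le\max_{k\le n}|S_k-k/n|+\Delta$, which proves both parts.

$(iii)$ Since $M(y)\le y$, there are $\kappa>0$ and $y_j\downarrow0$ with $M(y_j)\le e^{-2\kappa/y_j}$. Put $N_j=\lceil e^{\kappa/y_j}\rceil$, and fix $\eta>0$ with $1-3\eta\ge e^{-\kappa}$. Let $j$ be large and $N_j\le n<2N_j$, so that $nM(y_j)$ is small. By Lemma~\ref{lem:gaps}, the $\sG$-measurable event
\[
B=\Big\{R+\sum_{i\le n}\xi_i\mathbf 1_{\{\xi_i\le y_j\}}<\eta\Big\}
\]
has $\bbP_n(B)\ge1/2$. At most $1/y_j=o(n)$ of the first $n$ gaps exceed $y_j$. Given $\sG$, all of these lie among the first $k=\lceil(1-2\eta)n\rceil$ with probability at least $(1-3\eta)^{1/y_j}\ge1/N_j$. If this happens and $B$ occurs, then $S_k>1-\eta$, and so $A(1-\eta)<(1-2\eta)n$. Therefore
\[
\sum_{N_j\le n<2N_j}\bar\bbP(E_n>\eta)\ge\tfrac12
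\]
for all large $j$. The full series diverges, and the second Borel--Cantelli lemma applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fclt}]
Define $U(1/n)=b_n^2/n^3$, interpolate linearly, and put $\rho(x)=x+U(x)/x$. At zero, $U$ is regularly varying with index $3-2\gamma$, and $\rho$ with index $\min(1,2-2\gamma)>0$. With $s_n=b_n/n$ we have
\[
s_n^2=nU(1/n),\qquad\rho(1/n)=1/n+s_n^2,\qquad n^{-3}=o(U(1/n)).
\]
Both directions use the bound
\begin{equation}\label{eq:tau}
\tau_n\le n^{2-2\gamma+o(1)} .
\end{equation}
When it holds,
\[
\tau_n\rho(1/n)^2\le n^{o(1)}(n^{-2\gamma}+n^{2\gamma-2}),\qquad
\tau_n\rho(1/n)s_n\le n^{o(1)}(n^{-\gamma}+n^{\gamma-1}).
\]
So under \eqref{eq:tau}, Proposition~\ref{prop:conc}(i) applies to any bound $w_n\ge\max_{J_n}V$ with $w_n=O(\rho(1/n)/n)$. Part (ii) applies if $w_n=O(U(1/n))$. In particular:
\begin{itemize}
\item[$(\star)$] If \eqref{eq:tau} holds and $V=O(U)$ at zero, then the hypotheses of Lemma~\ref{lem:invert}(i) hold along every subsequence on which $V(1/n)/U(1/n)\to c^2\in[0,\infty)$.
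\end{itemize}

Assume (b). By \eqref{eq:interp}, $V\sim c^2U$ at zero. By \eqref{eq:r} and Karamata's theorem, $\vartheta(x)\sim x/((2-2\gamma)V(x))$. Since $\tau_n=\vartheta(x_n)$ and $nx_n\to1$, we obtain \eqref{eq:tau}. Now $(\star)$ gives (c) with the same constant. Clearly (c) implies (a).

Assume (a), and call the limit $\zeta$. By Lemma~\ref{lem:invert}(ii),
\begin{equation}\label{eq:tight}
D=O_P(s_n^2).
\end{equation}
If $(A(t)-nt)/b_n$ converges weakly along a subsequence, then $(a_n-nt)/b_n$ is bounded along it. So any such limit is a translate of $\zeta$. We prove (b) in five steps.

\smallskip\noindent\emph{Step 1: the bound \eqref{eq:tau} holds.}
Fix $q>2-2\gamma$. It suffices to show that $\theta m(\theta)^q$ is bounded on $[1,\infty)$. Suppose not, and let $\theta_j$ maximize this function over $[1,j]$. Then $\theta_j\to\infty$, and for large $j$,
\[
\theta_jm(\theta_j)^q\ge1,\qquad m(\theta_j/8)\le8^{1/q}m(\theta_j).
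\]
Proposition~\ref{prop:rigid} gives a subsequence on which
\[
R^2+D=O_P(n^{-2}+n^{-q}\log n)=o_P(s_n^2).
\]
Since $\max_i|\xi_i-\bar\xi|\le\sqrt D$, Lemma~\ref{lem:invert}(i) applies with $c=0$. This makes $\zeta$ degenerate, a contradiction.

\smallskip\noindent\emph{Step 2: $\liminf_n r(1/n)/\rho(1/n)<\infty$.}
Take $\theta=\vartheta(\eta/n)$ with $\eta>0$ fixed. By \eqref{eq:mlow}, $nM(1/\theta)\le3\eta$. If $\eta$ is small, Lemma~\ref{lem:gaps}(ii) shows that the gaps of length at most $1/\theta$ have expected total at most $1/8$. Also $R=o_P(1)$. So with probability at least $1/2-o(1)$ the longer gaps have total at least $1/2$, and then $\sum_{i\le n}\xi_i^2\ge1/(2\theta)$. On the other hand, \eqref{eq:tight} gives $\sum_{i\le n}\xi_i^2\le D+1/n=O_P(\rho(1/n))$. Hence
\begin{equation}\label{eq:thetalow}
\liminf_n\ \vartheta(\eta/n)\,\rho(1/n)>0 .
\end{equation}
If $r(x)/\rho(x)\to\infty$ at zero, then $V(x)/(x\rho(x))\to\infty$. In that case \eqref{eq:r} and Karamata's theorem give
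\[
\vartheta(x)=o\Big(\int_x^1\frac{dy}{y\rho(y)}\Big)=o\big(1/\rho(x)\big),
\]
contradicting \eqref{eq:thetalow}. So $\liminf_{x\downarrow0}r(x)/\rho(x)<\infty$. As $r$ is monotone, the same holds along $x=1/n$.

\smallskip\noindent\emph{Step 3: $r=O(\rho)$ at zero.}
Let $w_n=\max_{J_n}V$. By \eqref{eq:tight}, choose $K_*\ge1$ with $\bbP_n(D\le K_*s_n^2)\ge1/2$ for large $n$. Along every subsequence on which $w_n=O(\rho(1/n)/n)$, Step 1 and Proposition~\ref{prop:conc}(i) give
\begin{equation}\label{eq:boot}
V(1/n)\le K_*U(1/n)+o(w_n).
\end{equation}
By Step 2 there is $K>K_*$ for which $I=\{n:r(1/n)\le K\rho(1/n)\}$ is infinite. For $n\in I$, the inequality $V(x)\le xr(x)$ and the monotonicity of $r$ give $w_{2n}\le K\rho(1/n)/n$. Thus \eqref{eq:boot} applies along $\{2n:n\in I\}$, and yields
\[
r\big(\tfrac1{2n}\big)\le(K_*+o(1))\,\rho\big(\tfrac1{2n}\big),\qquad n\in I .
\]
So $2n\in I$ for all large $n\in I$, and $I$ contains a sequence $(2^jn_0)_{j\ge0}$. Since $r$ is monotone and $\rho$ is regularly varying, $r=O(\rho)$.

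\smallskip\noindent\emph{Step 4: $V=O(U)$ at zero.}
Put $g(n)=V(1/n)/U(1/n)$. By Step 3, $g(n)=O(1+n/b_n^2)=O(n)$, and \eqref{eq:boot} holds along the full sequence. By \eqref{eq:interp},
\[
w_n\le CU(1/n)\Big(1+\max_{n/3\le k\le3n}g(k)\Big).
\]
Hence there is $N$ such that
\[
g(n)\le K_*+1+\tfrac1{18}\max_{n/3\le k\le3n}g(k)\qquad\text{for }n>N .
\]
Suppose that $g(n_0)$ exceeds both $2(K_*+1)$ and all values $g(k)$ with $k\le N$. Then $n_0>N$, and there is $n_1\le3n_0$ with $g(n_1)\ge9g(n_0)$. Iterating gives $n_j\le3^jn_0$ with $g(n_j)\ge9^jg(n_0)$, which contradicts $g(n)=O(n)$. So $g$ is bounded, and \eqref{eq:interp} gives $V=O(U)$.

\smallskip\noindent\emph{Step 5: conclusion.}
Let $c^2$ be any limit point of $g(n)$. By $(\star)$ and Lemma~\ref{lem:invert}(i), $\zeta$ is a translate of $cW^0(t)$. Therefore $c^2=\operatorname{Var}(\zeta)/(t(1-t))>0$. The bounded sequence $g(n)$ thus has a single limit point, which is positive. This is (b).
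\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rv}]
By Karamata's Tauberian theorem, $F-F(0)$ is regularly varying at zero with index $p>0$ if and only if $\phi-F(0)$ is regularly varying at infinity with index $-p$. In that case two applications of the monotone density theorem give
\begin{equation}\label{eq:md}
-\theta\phi'(\theta)\sim p\,(\phi(\theta)-F(0)),\qquad\theta^2\phi''(\theta)\sim p(p+1)(\phi(\theta)-F(0)).
\end{equation}

$(i)$ By \eqref{eq:interp}, (b) says that $V(x)\sim c^2x^2$. This gives $\vartheta(x)\sim1/(c^2x)$, that is, $-\theta\phi'(\theta)/\phi(\theta)\to\alpha:=c^{-2}$. So $\phi$ is regularly varying with index $-\alpha$, and $F$ with index $\alpha$. Conversely, \eqref{eq:md} with $F(0)=0$ and $p=\alpha$ gives $m\sim\alpha/\theta$ and $v\sim\alpha/\theta^2$. Hence $V(x)\sim x^2/\alpha$.

$(ii)$ By \eqref{eq:interp}, a suitable $(b_n)$ exists if and only if $V$ is regularly varying with index $3-2\gamma=(\beta+2)/(\beta+1)$. In that case \eqref{eq:r} shows that $m$ is regularly varying with index $-1-\beta$. So $m=-(\log\phi)'$ is integrable at infinity, and $F(0)=\phi(\infty)>0$. Moreover $\phi(\theta)-F(0)=\int_\theta^\infty m\phi$ has index $-\beta$. Conversely, if $F(0)>0$, then \eqref{eq:md} with $p=\beta$ shows that $m$ and $v$ have indices $-1-\beta$ and $-2-\beta$. So $V$ has the required index.

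$(iii)$ Differentiation gives $V(x)=(1-a)\,x\,(x/a)^{1/(1-a)}$.
\end{proof}

It remains to prove the auxiliary results.

\begin{proof}[Proof of Lemma~\ref{lem:gaps}]
$(i)$ Write $\tau=\tau_n$. For each fixed $y>0$, the inequality
\begin{equation}\label{eq:yn}
G(y)\ge e^{-\tau y}
\end{equation}
holds for large $n$. So it holds along some sequence $y=y_n\to0$. If $y\log G(y)\to0$, then \eqref{eq:yn} eventually holds at $y=\eta\tau^{-1/2}$ for each fixed $\eta>0$. In that case we choose $y_n$ with $\tau y_n^2\to0$.

By \eqref{eq:mlow} and \eqref{eq:yn}, $x_n\ge x_n\phi(\tau)\ge e^{-2\tau y_n}$. Consequently
\[
2\tau y_n\ge\log n-o(1),\qquad\bbQ_\tau(\xi_1>u)\le\frac{e^{-\tau u}}{\phi(\tau)}\le x_ne^{-\tau(u-2y_n)} .
\]
Since $nx_n\to1$, Lemma~\ref{lem:median}(ii) applies with $\delta=3y_n$. Thus $\bbP(\sA_n)>0$, and \eqref{eq:com} gives
\begin{equation}\label{eq:long}
\frac{\bbP(\Delta>11y_n,\,R\ge0)}{\bbP(\sA_n)}\le8C_0\,n\,e^{3\tau y_n}\big(e^{-11\tau y_n}+nx_ne^{-9\tau y_n}\big)=O(n^{-2}).
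\end{equation}
Take $\epsilon_n=11y_n$. The second claim follows from $y_n\log n\le2\tau y_n^2+o(1)$.

$(ii)$ By \eqref{eq:last} and \eqref{eq:long}, $\bbP(S_n\le1)\le C\,\bbP(\sA_n)$. Since $M$ is nondecreasing, $G(y\wedge z)\le M(y)F(z)$ for $z\ge0$. Take $z=1-\xi_2-\dots-\xi_n$ and integrate over $\{z\ge0\}$ to get
\[
\bbE[\xi_1;\,\xi_1\le y,\,S_n\le1]\le M(y)\,\bbP(S_n\le1).
\]
Now use $\sA_n\subset\{S_n\le1\}$ and exchangeability.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:conc}]
Drop the index from $w_n$, $h_n$ and $\tau_n$, and put
\[
s=\sqrt{nw},\qquad\ell=8s\sqrt h=8\sqrt{w+n^2w^2},\qquad H=s/\ell=1/(8\sqrt h).
\]
Since $\ell\le8h$ and $h$ decays polynomially, $\ell\log n\to0$ and $\log n=o(H)$. The hypothesis of (i) gives $\tau\ell\log n=o(H^2)$. The hypothesis of (ii) gives the stronger bound $\tau\ell\log n=o(H)$.

\smallskip\noindent\emph{Moments.}
Let $|nx-1|\le1/4$ and $X=\xi_1-x$. By \eqref{eq:r}, $\vartheta(x)$ is at distance at least $1/(4nw)\ge2/\ell$ from both endpoints of $\vartheta(J_n)$. So $\vartheta(x)\ell\ge2$, and $v\le w$ within distance $2/\ell$ of $\vartheta(x)$. Taylor's theorem for $\log\phi$ gives
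\[
\log\bbE_{\vartheta(x)}e^{\pm2X/\ell}\le2w/\ell^2\le1/32 .
\]
Using $u^2e^{|u|}\le2(\cosh2u-1)$, we obtain
\begin{equation}\label{eq:mom}
\bbE_{\vartheta(x)}\big[X^2e^{|X|/\ell}\big]\le8w .
\end{equation}
In particular $\bbE_{\vartheta(x)}|X|^3\le8w\ell$ and $\bbE_{\vartheta(x)}X^4\le16w\ell^2$. Now $(V^2)'(x)=2\,\bbE_{\vartheta(x)}X^3$, and $|x_n-1/n|\le s/n$ by Lemma~\ref{lem:median}(i). Hence $|V(x_n)^2-V(1/n)^2|\le16w^2/H$, and
\begin{equation}\label{eq:Vcont}
V(x_n)=V(1/n)+o(w).
\end{equation}

\smallskip\noindent\emph{Change of measure.}
Put $X_i=\xi_i-x_n$. By \eqref{eq:mom},
\begin{equation}\label{eq:tail}
\bbQ_\tau(|X_1|>u)\le8wu^{-2}e^{-u/\ell},\qquad u>0 .
\end{equation}
So Lemma~\ref{lem:median}(ii) applies with $\delta=4\ell\log n$. Since $\tau\ell\ge2$, \eqref{eq:com} gives, for large $n$,
\begin{equation}\label{eq:cost}
\bbP_n(B)\le n^{5\tau\ell}\,\bbE_\tau[e^{-\tau R};\,B,\,R\ge0]\le n^{5\tau\ell}\,\bbQ_\tau(B).
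\end{equation}
The first inequality gives $\bbP_n(R>6\ell\log n)\le n^{-2}$. Therefore
\begin{equation}\label{eq:center}
R=o_P(s),\qquad|\bar\xi-x_n|\le\frac{R+s}n,\qquad D=\sum_{i\le n}X_i^2-n(\bar\xi-x_n)^2=\sum_{i\le n}X_i^2-o_P(s^2).
\end{equation}

\smallskip\noindent\emph{Lower bound.}
Fix $\eta\in(0,1)$. The inequality $e^{-u}\le1-u+u^2/2$ for $u\ge0$ gives $\bbE_\tau e^{-\lambda X_1^2}\le\exp(-\lambda V(x_n)+8\lambda^2w\ell^2)$ for $\lambda>0$. Chernoff's bound then gives
\[
\bbQ_\tau\Big(\sum_{i\le n}X_i^2\le nV(x_n)-\eta s^2\Big)\le e^{-\eta^2H^2/32}.
\]
Under either hypothesis, \eqref{eq:cost} shows that the $\bbP_n$-probability of this event tends to zero. With \eqref{eq:Vcont} and \eqref{eq:center}, this proves (i) and the lower bound on $D$ in (ii).

\smallskip\noindent\emph{Upper bound.}
By \eqref{eq:tail},
\[
\bbQ_\tau\Big(\max_{i\le n}|X_i|>\eta s\Big)\le8\eta^{-2}e^{-\eta H}.
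\]
Put $Y_i=X_i^2\mathbf 1_{\{|X_i|\le\eta s\}}$ and $\lambda=1/(\ell s)$. Then $\lambda Y_i\le\eta|X_i|/\ell$, so by convexity
\[
e^{\lambda Y_i}-1\le\lambda X_i^2e^{\eta|X_i|/\ell}\le\lambda X_i^2\big(1+\eta e^{|X_i|/\ell}\big).
\]
By \eqref{eq:mom}, $\bbE_\tau e^{\lambda Y_i}\le\exp\{\lambda(V(x_n)+8\eta w)\}$. Hence
\[
\bbQ_\tau\Big(\sum_{i\le n}Y_i>nV(x_n)+9\eta s^2\Big)\le e^{-\eta H}.
\]
Under the hypothesis of (ii), both bounds still tend to zero after multiplication by $n^{5\tau\ell}$. Since $\eta$ is arbitrary, \eqref{eq:Vcont}, \eqref{eq:cost} and \eqref{eq:center} complete the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rigid}]
The function $v\mathbf 1_{[\theta_j/8,\theta_j]}$ has integral at most $m(\theta_j/8)=O(m(\theta_j))$. By the Hardy--Littlewood maximal inequality, its maximal function exceeds a level $L$ on a set of measure at most $Cm(\theta_j)/L$. Take $L$ to be a large constant multiple of $m(\theta_j)/\theta_j$, and pick $\theta\in[\theta_j/4,\theta_j/2]$ outside that set. Put $x=m(\theta)$, so that $x\asymp m(\theta_j)$. For a constant $K\ge1$ independent of $j$, we then have $|m(\theta+\lambda)-x|\le Kx|\lambda|/\theta$ whenever $|\lambda|\le\theta/2$. With $X_i=\xi_i-x$, this gives
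\begin{equation}\label{eq:subg}
v(\theta)\le Kx/\theta,\qquad\log\bbE_\theta e^{\lambda X_1}\le Kx\lambda^2/\theta\quad\text{for }|\lambda|\le\theta/2 .
\end{equation}

Set
\[
z=2\sqrt{K/\theta},\qquad n=n_j=\lfloor(1-z)/x\rfloor,\qquad\delta=2z+x .
\]
Then $nx\to1$, $\delta\to0$ and $\theta\delta\to\infty$. Under $\bbQ_\theta$, the variable $R$ has mean in $[z,z+x]$ and variance at most $z^2/4$. So $\bbQ_\theta(0\le R\le\delta)\ge3/4$. By \eqref{eq:com}, $\bbP_n(R>2\delta)\to0$. By \eqref{eq:com} and Markov's inequality, every function $Z$ of $\xi_1,\dots,\xi_n$ satisfies
\begin{equation}\label{eq:Z}
\bbP_n\big(Z>\log\bbE_\theta e^Z+2\theta\delta\big)\le2C_0e^{-\theta\delta}\to0 .
\end{equation}
We apply this twice.

First let $d=Kx+2\theta^{-1}\log n$. Taking $\lambda=\pm\theta/2$ in \eqref{eq:subg} gives $\bbE_\theta e^{\theta(|X_1|-d)_+/2}\le1+2/n$. Thus \eqref{eq:Z} yields
\begin{equation}\label{eq:excess}
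\sum_{i\le n}(|X_i|-d)_+=O_P(\delta).
\end{equation}

Next let $\psi(u)=\min(u^2/x,|u|)$ and $\Psi=\sum_{i\le n}\psi(X_i)$. For $u>0$, Chernoff's bound with $\lambda=\pm\theta\min(u/x,1)/(2K)$ gives
\[
\bbQ_\theta(|X_1|\ge u)\le2e^{-\theta\psi(u)/(4K)} .
\]
Hence $\bbE_\theta e^{\theta\psi(X_1)/(8K)}\le3$, and \eqref{eq:Z} yields $\Psi=O_P(n/\theta+\delta)$. It follows that $x\Psi=O_P(\delta^2)$. On $\sA_n$ we also have $\Psi\le\sum_{i\le n}|X_i|\le S_n+nx\le2$. Using one bound for each term of $d$, we get
\[
d\,\Psi=O_P(\delta^2+\theta^{-1}\log n).
\]
Since $d\ge x$, we have $\min(|u|,d)^2\le d\,\psi(u)$. Together with \eqref{eq:excess}, this gives
\[
D\le\sum_{i\le n}X_i^2\le2d\,\Psi+2\Big(\sum_{i\le n}(|X_i|-d)_+\Big)^2=O_P(\delta^2+\theta^{-1}\log n).
\]
The result follows because $\delta^2=O(n^{-2}+\theta^{-1})$ and $\theta\asymp\theta_j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:invert}]
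We may use Theorem~\ref{thm:fluid}(i), whose proof did not rely on this lemma. For sampling without replacement,
\begin{equation}\label{eq:sample}
\bbE_{\bbP_n}[S_k\mid\sG]=\frac kn(1-R),\qquad\operatorname{Var}_{\bbP_n}(S_k\mid\sG)=\frac{k(n-k)}{n(n-1)}\,D .
\end{equation}

$(i)$ Suppose that $c=0$. For $\eta>0$ and $k_\pm=\lfloor nt\pm\eta b_n\rfloor$, \eqref{eq:sample} gives $S_{k_\pm}=t\pm\eta s_n+o_P(s_n)$. So $k_-\le A(t)<k_+$ with probability tending to one, as required.

Suppose that $c>0$, and put $\hat S_n(u)=s_n^{-1}\sum_{i\le nu}(\xi_i-\bar\xi)$. By (B), $\hat S_n\To cW^0$. Since $S_k=(k/n)(1-R)+s_n\hat S_n(k/n)$, \eqref{eq:inv} gives
\[
\sup_{0\le u\le1}\Big|\frac{A(u)-nu}{b_n}+\hat S_n\Big(\frac{A(u)}n\Big)\Big|\le\frac{2\Delta}{s_n}.
\]
Here $\Delta\le R+1/n+\max_i|\xi_i-\bar\xi|=o_P(s_n)$. Also $A/n\to\iota$ uniformly in probability, and $W^0$ is continuous. So $(A-n\iota)/b_n\To-cW^0$, which has the law of $cW^0$.

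$(ii)$ The fluid limit forces $a_n/n\to t$. Put $k=\lfloor a_n\rfloor$ and $j=\lceil Kb_n\rceil$. By tightness, $S_{k-j}\le t<S_{k+j}$ with probability as close to one as we wish, provided $K$ and $n$ are large. On this event $|S_k-t|\le S_{k+j}-S_{k-j}$. The right side has mean at most $2j/n$ by exchangeability. Hence $Z:=S_k-t=O_P(s_n)$.

By \eqref{eq:sample}, the conditional variance of $Z$ given $\sG$ is at least $c_1D$ for a constant $c_1>0$. By (H), its conditional fourth central moment is at most $\sum_i(\xi_i-\bar\xi)^4+3D^2\le4D^2$. Therefore $\bbE_{\bbP_n}[Z^4\mid\sG]\le C\,\bbE_{\bbP_n}[Z^2\mid\sG]^2$. The Paley--Zygmund inequality gives $\bbP_n(Z^2\ge c_1D/2\mid\sG)\ge c_2$ for a constant $c_2>0$. So for every $L>0$,
\[
c_2\,\bbP_n(D>Ls_n^2)\le\bbP_n(Z^2>c_1Ls_n^2/2),
\]
and $D=O_P(s_n^2)$.
\end{proof}

\section{An Application to Transient Workload Analysis}\label{sec:queue}
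Consider an initially empty single server queue whose arrival process is $A$ under $\bbP_n$. Job $i$ brings work $\nu_i/n$. The $\nu_i$ are nonnegative, i.i.d.\ and independent of the arrivals, with mean one and variance $\sigma^2<\infty$. The server works at unit rate. The workload on $[0,1]$ is $\Phi(\Gamma_n)$, where
\[
\Gamma_n(t)=\frac1n\sum_{i=1}^{A(t)}\nu_i-t,\qquad\Phi(f)(t)=f(t)+\sup_{0\le u\le t}(-f(u))_+ .
\]
Let $W$ be a standard Brownian motion independent of $W^0$.

\begin{proposition}\label{prop:work}
Suppose that $F$ and $(b_n)$ satisfy the hypotheses and condition (b) of Theorem~\ref{thm:fclt}.

\noindent(i) If $b_n/\sqrt n\to\lambda\in[0,\infty)$, then $\sqrt n\,\Phi(\Gamma_n)\To\Phi(\sigma W+\lambda cW^0)$ in $\sD$.

\noindent(ii) If $b_n/\sqrt n\to\infty$, then $(n/b_n)\,\Phi(\Gamma_n)\To\Phi(cW^0)$ in $\sD$.
\end{proposition}
\begin{proof}
We have
\[
n\Gamma_n(t)=\sum_{i\le A(t)}(\nu_i-1)+(A(t)-nt).
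\]
By Donsker's theorem, Theorem~\ref{thm:fclt} and independence,
\[
\Big(n^{-1/2}\sum_{i\le n\,\cdot}(\nu_i-1),\ \frac{A-n\iota}{b_n}\Big)\To(\sigma W,\,cW^0).
\]
Composing the first coordinate with $A/n$, which tends to $\iota$, leaves the limit unchanged. Both statements follow because $\Phi$ is continuous and positively homogeneous.
\end{proof}

\subsection{Comparison with conventional heavy-traffic approximation}
In the usual heavy-traffic limit for the $GI/GI/1$ queue, the arrivals contribute a Brownian motion whose variance parameter is the squared coefficient of variation of $F$. After conditioning, under the assumptions of Proposition~\ref{prop:work}, they contribute a bridge. The relevant parameter is now $n^2V(1/n)$, the squared coefficient of variation of the tilted law. If $F$ is regularly varying at zero with index $\alpha>0$, this tends to $1/\alpha$, and the workload limit is $\Phi(\sigma W+\alpha^{-1/2}W^0)$.

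The two parameters agree for gamma laws but differ in general. For gaps uniform on $[0,2]$, the conventional parameter is $1/3$ and the conditioned one is $1$. For the laws in Corollary~\ref{cor:rv}(iii), the conditioned arrivals are so regular that only the service variability survives in the limit. For those in Corollary~\ref{cor:rv}(ii), the arrival variability dominates and the workload has a larger order than $n^{-1/2}$.

\begin{thebibliography}{99}
\bibitem{BKR} Balkema, A. A., Kl\"uppelberg, C. and Resnick, S. I. (1999). Limit laws for exponential families. \emph{Bernoulli} \textbf{5}, 951--968.
\bibitem{Bi} Billingsley, P. (1968). \emph{Convergence of Probability Measures}. Wiley, New York.
\bibitem{BGT} Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). \emph{Regular Variation}. Cambridge University Press.
\bibitem{DJ} Decreusefond, L. and Jacquet, A. (2026). Rate of convergence of the conditioned random walk towards the Brownian bridge. arXiv:2601.11162.
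\bibitem{Fe} Feigin, P. D. (1979). On the characterization of point processes with the order statistic property. \emph{J. Appl. Prob.} \textbf{16}, 297--304.
\bibitem{Ho} Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} \textbf{58}, 13--30.
\bibitem{HJW14} Honnappa, H., Jain, R. and Ward, A. R. (2014). On transitory queueing. arXiv:1412.2321.
\bibitem{HJW} Honnappa, H., Jain, R. and Ward, A. R. (2017). Conditioned functional limits and applications to queues. arXiv:1711.02148.
\bibitem{JP} Jain, N. C. and Pruitt, W. E. (1987). Lower tail probability estimates for subordinators and nondecreasing random walks. \emph{Ann. Prob.} \textbf{15}, 75--101.
\bibitem{JM} J{\o}rgensen, B. and Mart\'inez, J. R. (1997). Tauber theory for infinitely divisible variance functions. \emph{Bernoulli} \textbf{3}, 213--224.
\bibitem{JMT} J{\o}rgensen, B., Mart\'inez, J. R. and Tsao, M. (1994). Asymptotic behaviour of the variance function. \emph{Scand. J. Statist.} \textbf{21}, 223--243.
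\bibitem{KM} Kortchemski, I. and Marzouk, C. (2021). Large deviation local limit theorems and limits of biconditioned trees and maps. arXiv:2101.01682.
\bibitem{Lib} Liberman, U. (1985). An order statistic characterization of the Poisson renewal process. \emph{J. Appl. Prob.} \textbf{22}, 717--722.
\bibitem{Lig} Liggett, T. M. (1968). An invariance principle for conditioned sums of independent random variables. \emph{J. Math. Mech.} \textbf{18}, 559--570.
\bibitem{Xu} Xu, J. (2026). Aperiodic random walks: uniform estimates, local limits and invariance principles. arXiv:2609.02257.
\end{thebibliography}
\end{document}
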